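# Linear Capacity of Bidirectional Associative Memories with Gaussian Multiplicative Weight Noise under Unrestricted Decoding, up to a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bidirectional associative memory (BAM) with layers of sizes $n$ and $p=rn$, where $r\ge1$ is fixed, that stores $m$ random pattern pairs by Kosko's rule. Leung, Sum and Wong estimated that about $n/(2(1+\sigma^2)\log n)$ pairs can be kept as fixed points under multiplicative weight noise of variance $\sigma^2$. This paper studies how much a decoder with unlimited computing time can read from the same noisy matrix. For Gaussian noise, we find a constant $\alpha>0$, independent of $\sigma$, with the following property. If $m\to\infty$, $m\le\alpha n$ and $\sigma^2\le(1-\varepsilon)n/(2\log n)$, then with high probability all pairs can be reconstructed exactly, up to order and sign. At the same loads, not even one pair can be reconstructed if $\sigma^2\ge(1+\varepsilon)n/(2\log n)$. The linear order is optimal when $\sigma$ is bounded away from zero. In contrast, additive Gaussian noise of equal variance limits every decoder to $O(n/\log n)$ pairs for fixed $\sigma$.

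## 1 Introduction

An associative memory keeps a library of patterns in its weights and returns a stored pattern when given a corrupted copy. The bidirectional associative memory (BAM) [1] does this for pairs of bipolar patterns, using two layers of $n\le p$ neurons. As in the Hopfield network [2], exact recall with outer-product weights works for order $n/\log n$ random pairs. Other learning rules have been designed to raise this number [3].

Implemented weights are inaccurate, and their errors are often proportional to their size. Leung, Sum and Wong [4] studied such multiplicative noise and obtained the capacity estimate

$$\frac{n}{2(1+\sigma^2)\log n}.\tag{1}$$

Their calculation sees the noise only through the variance it adds to the input of a neuron. It leaves open whether the noise destroys the library or whether threshold recall merely fails to read it.

Reading a library from its weights is a matrix factorization problem. Without noise, Odlyzko's theorem [5] identifies the patterns at linear load. Kueng and Tropp [6] give efficient algorithms for sign factors under a condition that limits the rank to $O(\sqrt n)$. For additive noise and linear rank, Camilli and Mézard [7] analyze approximate reconstruction by the replica method. Barbier et al. [8] give numerical and mean-field evidence for a factorization transition, and prove that rotationally invariant denoising is suboptimal at high signal-to-noise ratio. Gillis et al. [9] study the complexity of finding a low-rank matrix with given absolute values. We know of no earlier theorem on exact reconstruction at linear rank from noisy absolute values.

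This paper proves such a theorem for random libraries and proportional layers (Theorem 1). For Gaussian noise it yields an abrupt transition (Theorem 2). As long as expression (1) exceeds $1+\varepsilon$, order $n$ pairs can be reconstructed exactly. Once it is below $1-\varepsilon$, no pair can. These are information-theoretic statements. Our decoder searches exhaustively, and the pairs need not be fixed points of the noisy network.

Three ideas come from earlier work. The threshold $n/(2\log n)$ is that of rank-one sign synchronization [10]; our task is to reduce linear rank to that problem. Penalizing likelihoods by description length follows Barron and Cover [11]. Using the measurements closest to a hyperplane is familiar from margin-based learning [12].

Section 2 describes the model. Section 3 reconstructs the library from weight magnitudes. Section 4 treats capacity and error correction, and Section 5 concludes.

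## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

A library $L=(X,Y)$ consists of matrices $X\in\{\pm1\}^{n\times m}$ and $Y\in\{\pm1\}^{p\times m}$. Their columns $(X_h,Y_h)$ are the library pairs. Their rows $x_i,y_j$ lie in $\Omega=\{\pm1\}^m$ and correspond to neurons. Kosko's rule is

$$W=XY^T,\qquad w_{ij}=\langle x_i,y_j\rangle .$$

For a signed permutation matrix $\Pi$, the library $(X\Pi,Y\Pi)$ has the same weights. A decoder *reconstructs the library* if it outputs one of these libraries.

The magnitudes $|w_{ij}|$ are preserved by the larger family of maps

$$(X,Y)\mapsto(D_1X\Pi,\;D_2Y\Pi),$$

where $D_1,D_2$ are diagonal sign matrices. We call these maps *gauge changes*.

### 2.2 Multiplicative Weight Noise

The implemented weights are

$$\tilde w_{ij}=(1+b_{ij})w_{ij},$$

where the $b_{ij}$ are independent copies of a variable $b$, independent of the library. The decoder knows $m$ and the law of $b$, which may depend on $n$. In Section 3 we assume only that, for a fixed $\theta>0$,

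$$\Pr(a<|1+b|\le2a)\ge\theta\quad\text{for some }a>0.\tag{2}$$

Every law $N(0,\sigma^2)$ with $\sigma>0$ satisfies (2) with $\theta=1/8$, by taking $a=\max(1,\sigma)$.

## 3 Analysis on Reconstruction from Weight Magnitudes

### 3.1 The Decoder

We work with the following conventions.

- The library bits are independent and uniform, $p=rn$ with $r\ge1$ fixed, and $m_0\le m\le\alpha n$. "With high probability" (w.h.p.) refers to $n\to\infty$.
- Positive constants $c,C$ depend only on $r$ and $\theta$. The parameters $\delta_0,\eta,\alpha,1/m_0$ are chosen in this order, each sufficiently small.
- $d$ is Hamming distance, and $\bar d(x,z)=\min\{d(x,z),d(x,-z)\}/m$. Sets of sign vectors are measured by the uniform distribution.
- $Z_I$ consists of the rows of $Z$ in $I$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We use five published facts.

- **F1** [13]. For a uniform $s\times t$ sign matrix $Z$, with probability at least $1-2e^{-u^2}$, all unit vectors $a$ satisfy $\big|\|Za\|-\sqrt s\big|\le C(\sqrt t+u)$.
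- **F2** (bounded differences [14]). If $A\subset\{\pm1\}^N$ has measure at least $e^{-t}$, the points at Hamming distance more than $\sqrt{2Nt}$ from $A$ have measure at most $e^{-t}$.
- **F3** (Talagrand; see [14]). A convex $s$-Lipschitz function $G$ of independent uniform signs satisfies $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{Cs^2\lambda^2}$ for all $\lambda$.
- **F4** [15]. Call a random vector $M$ *$s$-subgaussian* if $\mathbb Ee^{\langle a,M\rangle}\le e^{s^2\|a\|^2/2}$ for all $a$. For such $M$ and a linear map $T$, we have $\|TM\|^2\le s^2(2\|T\|_F^2+3t\|T\|^2)$ with probability at least $1-e^{-t}$.
- **F5** [16]. A function $\Omega\to\{\pm1\}$ with Fourier weight at least $1-\zeta$ on level one agrees with some signed coordinate function outside a set of measure $C\zeta$.

Let $f(t)=\min(|t|,1)$. For a sign matrix $Z$ with rows $z_1,\dots,z_N$, put

$$F_Z(x)=N^{-1/2}\big(f(\langle z_k,x\rangle/\sqrt m)\big)_{k\le N}.$$

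Let $\Psi(t)^2=\mathbb E(f(G)-f(G'))^2$, where $G,G'$ are standard normal with correlation $1-2t$. The Hermite expansion of the even function $f$ shows that $\Psi$ is continuous and strictly increasing on $[0,1/2]$, with $\Psi(0)=0$.

Write $Z^\circ$ for the first $\lceil\eta^4n\rceil$ rows of $Z$. For $N\in\{n,p\}$, call $Z$ *regular* if it has the following properties, where $C_0$ is a large absolute constant.

- **R1.** Its singular values lie in $[0.9\sqrt N,1.1\sqrt N]$.
- **R2.** Every $s\times t$ submatrix has squared norm at most $C_0(\sqrt{sN}+\sqrt{tm})$.
- **R3.** For all $x,z\in\Omega$, both $\|F_Z(x)-F_Z(z)\|$ and $\|F_{Z^\circ}(x)-F_{Z^\circ}(z)\|$ are within $\eta$ of $\Psi(\bar d(x,z))$.

**Lemma 1:** *W.h.p., $X$ and $Y$ are regular.*

**Proof:** R1 follows from F1. There are at most $\exp(2\sqrt{sN}+2\sqrt{tm})$ submatrices of size $s\times t$, so F1 with $u^2=5(\sqrt{sN}+\sqrt{tm})$ gives R2.

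In R3, each squared norm is an average of independent variables in $[0,1]$. By the central limit theorem, its mean is within $\eta^2/2$ of $\Psi(\bar d(x,z))^2$, uniformly in $x,z$, once $m\ge m_0$. Hoeffding's inequality bounds the total failure probability by $C4^me^{-\eta^8n/2}$. ∎

The decoder compares libraries on submatrices. Given two libraries and a set $I$ of first-layer rows, let $I^*\subset I$ be the rows where they differ, and let $k_i$ be the number of differing bits in row $i$. Put

$$\lambda_X=\log\binom n{|I|}+\log\binom n{|I^*|}+\sum_{i\in I^*}2k_i\log\frac{em}{k_i}.$$

Define $\lambda_Y$ likewise for a set $J$ of second-layer rows, and set

$$\Lambda=\lambda_X+\lambda_Y+5\log(p+1).$$

This cost is symmetric in the two libraries and is at most $Cnm$. Fix one library, and sum over $I$, $J$ and the restrictions of the other library to these rows. Since $\sum_{k\ge1}\binom mk(em/k)^{-2k}<1$, we obtain

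$$\sum e^{-\Lambda}\le\frac1{p+1}.\tag{3}$$

Let $\ell_{I,J}(L')$ be the likelihood of $(|\tilde w_{ij}|)_{I\times J}$ under the library $L'$. Call $L'=(X',Y')$ *accepted* if $X',Y'$ are regular and

$$\ell_{I,J}(L'')\le e^{\Lambda}\ell_{I,J}(L')\quad\text{for all }I,J,L'',$$

where $\Lambda$ is the cost between $L'$ and $L''$. The decoder returns any accepted library. Acceptance is invariant under gauge changes.

Define

$$\kappa(w,w')=\left(\frac{|w|-|w'|}{|w|+|w'|}\right)^2,\qquad\kappa(0,0)=0.$$

This measures relative change, so it is most sensitive at small weights.

**Lemma 2:** *W.h.p., the true library $L$ is accepted, and every accepted $L'$ satisfies*

$$\sum_{I\times J}\kappa(w_{ij},w'_{ij})\le C\Lambda\quad\text{for all }I,J,\tag{4}$$

*where $\Lambda$ is the cost between $L$ and $L'$.*

**Proof:** The first claim follows from Lemma 1, Markov's inequality for likelihood ratios, and (3).

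Suppose that $|w|>|w'|$, and let $q=\min(2,|w|/|w'|)$. By (2), some interval $(s,qs]$ contains $|1+b|$ with probability at least $c\log q\ge c\sqrt{\kappa(w,w')}$. The event that the observed magnitude exceeds $|w|s$ therefore shows that the two observation laws have total variation distance at least $c\sqrt\kappa$. Their Hellinger affinity is thus at most $e^{-c\kappa}$.

Let $K$ be the left side of (4). Markov's inequality for the square root of the likelihood ratio gives

$$\Pr\big(\ell_{I,J}(L')\ge e^{-\Lambda}\ell_{I,J}(L)\mid L\big)\le e^{\Lambda/2-cK}.$$

This is at most $e^{-\Lambda}$ if (4) fails and $C$ is large. Now sum using (3). ∎

It remains to show that (4) forces $L'$ to be a gauge change of $L$.

### 3.2 Approximate Reconstruction

**Lemma 3:** *For every $\epsilon>0$ there is $\omega>0$ such that the following holds for all large $m$. Suppose that $A\subset\Omega$ has measure at least $1-\omega$, and that $\varphi:\Omega\to\Omega$ satisfies*

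$$|\bar d(\varphi x,\varphi z)-\bar d(x,z)|\le\omega\qquad(x,z\in A).$$

*Then $\mathbb E\,\bar d(\varphi x,\Pi x)\le\epsilon$ for some signed permutation $\Pi$.*

**Proof:** Here $o(1)$ refers to $\omega\to0$ and $m\to\infty$. We first choose the signs of the values of $\varphi$ consistently.

Split the coordinates into four nearly equal blocks. Given a base point $z$, let $u_k(x)$ agree with $x$ on the first $k$ blocks and with $z$ elsewhere. Put $\psi_0(x)=\varphi(z)$. Let $\psi_k(x)$ be whichever of $\pm\varphi(u_k(x))$ is nearer to $\psi_{k-1}(x)$. Then $\psi=\psi_4$ satisfies $\psi(x)=\pm\varphi(x)$.

Let $x,\tilde x$ be uniform with independent coordinate pairs of correlation $\tau\in\{0.9,0.81\}$, and let $z$ be uniform and independent. With probability $1-o(1)$:

- all the points $u_k(x),u_k(\tilde x)$ lie in $A$;
- consecutive points on either path are at relative distance $1/8+o(1)$;
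- $u_k(x)$ and $u_k(\tilde x)$ are at relative distance $k(1-\tau)/8+o(1)$.

On this event, $d(\psi_kx,\psi_k\tilde x)/m<1/10$ by induction on $k$. Indeed, the triangle inequality bounds this quantity by $1/8+1/10+1/8+o(1)<1/2$. It therefore equals $\bar d(\varphi u_k(x),\varphi u_k(\tilde x))=k(1-\tau)/8+o(1)$.

We can consequently fix $z$ so that $\mathbb E\langle\psi x,\psi\tilde x\rangle/m=\tau+o(1)$ for both values of $\tau$. Let $\nu_k$ be the level-$k$ Fourier weight, averaged over the coordinates of $\psi$. Then $\sum_k\nu_k\tau^k=\tau+o(1)$, and hence

$$\sum_k\nu_k(0.9^k-0.9)^2=o(1).$$

Thus $\nu_1=1-o(1)$. By F5, there are signs $e_a$ and a map $\pi$ such that $\psi(x)_a=e_ax_{\pi(a)}$ for all but an $o(1)$ fraction of pairs $(a,x)$.

Suppose that the image of $\pi$ misses $t$ coordinates. Flip a fixed set of $\min(t,\lfloor m/2\rfloor)$ of them in a uniform $x$. With probability $1-o(1)$, both points lie in $A$ and their images are at $\bar d$-distance $o(1)$. The hypothesis forces $t=o(m)$. Changing $t$ values of $\pi$ makes it a permutation. ∎

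**Lemma 4:** *For every $\epsilon>0$, if $\eta$ is small enough, then w.h.p. every accepted library satisfies, after a gauge change,*

$$\sum_id(x_i,x_i')+\sum_jd(y_j,y_j')\le\epsilon nm.$$

**Proof:** Here $o(1)$ denotes deterministic bounds that tend to zero with $\eta$.

We shall define two subsets $A_0,B$ of $\Omega$ that depend only on $(Y^\circ,Y'^\circ)$. A fixed set of measure at most $e^{-\eta^2m}$ contains more than $\eta n$ of the rows $x_i$ with probability at most $2^ne^{-\eta^3nm}$. There are only $2^{m\lceil\eta^4n\rceil}$ choices of $Y'^\circ$, and $X$ is independent of $Y$. So w.h.p., for all these choices:

$$\text{if }A_0\text{ or }B\text{ has measure at most }e^{-\eta^2m},\text{ it contains at most }\eta n\text{ rows }x_i.\tag{5}$$

For $0\le t'\le t$ with $t>0$, we have $f(t)-f(t')\le1-t'/t$. It follows that

$$\big(f(w/\sqrt m)-f(w'/\sqrt m)\big)^2\le4\kappa(w,w').\tag{6}$$

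Apply (4) to all rows of $X$ and the rows of $Y^\circ$. This gives

$$\frac1n\sum_i\|F_{Y^\circ}(x_i)-F_{Y'^\circ}(x_i')\|^2\le C\alpha/\eta^4\le\eta^3.$$

Call $i$ *good* if the norm in its summand is at most $\eta$. At most $\eta n$ indices are not good.

Let $\varphi(x)$ minimize $\|F_{Y^\circ}(x)-F_{Y'^\circ}(x')\|$ over $x'\in\Omega$, and let $A_0$ be the set where this minimum is at most $\eta$. It contains all good rows, so by (5) its measure exceeds $e^{-\eta^2m}$. By F2, its $2\eta$-neighbourhood $A$ in $\bar d$ has measure at least $1-e^{-\eta^2m}$.

By R3, the minimum is $o(1)$ throughout $A$. Using R3 for both matrices and the uniform continuity of $\Psi^{-1}$, we get

$$\bar d(\varphi x,\varphi z)=\bar d(x,z)+o(1)\quad(x,z\in A),\qquad \bar d(x_i',\varphi x_i)=o(1)\quad(i\text{ good}).$$

Lemma 3 provides $\Pi$ and a set $A_1\subset A$ of measure at least $1/2$ on which $\bar d(\varphi x,\Pi x)=o(1)$. Let $B$ be the set of points farther than $2\eta$ from $A_1$. By F2 and (5), it contains at most $\eta n$ rows. For good $i$ with $x_i\notin B$, comparison with a nearby point of $A_1$ gives $\bar d(x_i',\Pi x_i)=o(1)$. After a gauge change, therefore, $\|X'-X\|_F^2=o(1)nm$.

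For the other layer, (4) and (6) give

$$\frac1p\sum_j\|F_X(y_j)-F_{X'}(y_j')\|^2\le C\alpha.$$

Since $f$ is 1-Lipschitz, R1 gives

$$\frac1p\sum_j\|F_{X'}(y_j')-F_X(y_j')\|^2\le\frac{\|(X'-X)Y'^T\|_F^2}{npm}=o(1).$$

By R3 for $X$, the average of $\bar d(y_j,y_j')$ is $o(1)$. Choose the row signs of $Y'$ accordingly. ∎

### 3.3 Exact Reconstruction

Lemma 4 still allows a small fraction of the pairs to be entirely wrong. To remove the errors, we show that they cannot avoid the small weights, where they are easiest to detect.

Let $\delta\in[1/m,\delta_0]$ be a power of two, and put $\xi=\delta^{1/100}$. Say that $L'$ is *$\delta$-close on $(I,J)$* if each of its rows in $I$ or $J$ differs from the true row in at most $\delta m$ places. Write $\Delta_{ij}=w'_{ij}-w_{ij}$, and define the window

$$\chi(t)=\xi^{-1}\big[(|t|-\xi)_+-2(|t|-2\xi)_++(|t|-3\xi)_+\big].$$

This even function takes values in $[0,1]$ and is supported on $\xi\le|t|\le3\xi$. It is a difference of two convex $(2/\xi)$-Lipschitz functions.

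Put $\chi_{ij}=\chi(w_{ij}/\sqrt m)$. Its mean $\bar\chi$ is unchanged by conditioning on $X$ alone or on $Y$ alone. Since $m^{-1/2}\le\xi^{50}$, the Berry–Esseen theorem gives $\bar\chi\ge c\xi$.

**Lemma 5:** *W.h.p., the following holds for all $\delta,I,J$ and all regular $L'$ that are $\delta$-close on $(I,J)$. Every $S\subset I\times J$ satisfies*

$$\sum_S\Delta_{ij}^2\le C\delta m\big(n\sqrt{|S|}+\sqrt\delta\,n^2\big),\tag{7}$$

*and*

$$\Big|\sum_{I\times J}(\chi_{ij}-\bar\chi)\Delta_{ij}^2\Big|\le C\xi^5\delta mn^2.\tag{8}$$

**Proof:** Let $l=\delta m$. Let $U=X'-X$ on $I$ and $V=Y'-Y$ on $J$, with all other rows zero. On $I\times J$ we have $\Delta/\sqrt l=A+B$, where

$$A=U(Y+V)^T/\sqrt l,\qquad B=XV^T/\sqrt l.$$

Set $A$ and $B$ to zero outside $I\times J$.

Each row of $U$ has at most $l$ nonzero entries and squared norm at most $4l$. By R2 for $Y'$, the squares of any $s$ entries in a row of $A$ sum to at most $C(\sqrt{sn}+m\sqrt\delta)$. By R2 for $X$, the same holds for a column of $B$. Cauchy–Schwarz now gives

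$$\sum_S(A_{ij}^2+B_{ij}^2)\le C\big(n\sqrt{|S|}+\sqrt\delta\,n^2\big).\tag{9}$$

This proves (7), and also $\|A\|_F,\|B\|_F\le Cn$.

Form $\hat A,\hat B$ by setting to zero the entries of absolute value above $\xi^{-10}$. There are at most $C\xi^{20}n^2$ such entries, so (9) gives $\|A-\hat A\|_F,\|B-\hat B\|_F\le C\xi^5n$. It therefore suffices to bound each of

$$G_1=\sum(\chi_{ij}-\bar\chi)\hat A_{ij}^2,\qquad G_2=\sum(\chi_{ij}-\bar\chi)\hat B_{ij}^2,\qquad G_3=\sum(\chi_{ij}-\bar\chi)\hat A_{ij}B_{ij}$$

by $C\xi^5n^2$ in absolute value.

We take a union bound over the quadruples $(I,J,U,V)$ in which $U,V$ have entries in $\{0,\pm2\}$, have at most $l$ nonzero entries per row, and satisfy $\|V\|\le2.2\sqrt p$. By R1, these include all quadruples that arise above. Their number is at most $e^{t/2}$, where $t=Cnl\log(1/\delta)$. Fix one quadruple.

*The square terms.* Condition on a regular $Y$. Then $\hat A$ is fixed and $X$ is uniform. Any linear combination $\sum a_{ij}\chi_{ij}$ is a difference of two convex functions of $X$, each with Lipschitz constant at most $C\|a\|_F\|Y\|/(\xi\sqrt m)$. By F3, the matrix $(\chi_{ij}-\bar\chi)$ is $s$-subgaussian, where

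$$s=C\xi^{-1}\sqrt{n/m},\qquad s\sqrt t\le C\xi^{48}n.$$

Hence $|G_1|\le C\xi^{28}n^2$, except with probability $2e^{-t}$. Conditioning on a regular $X$ instead gives the same bound for $G_2$.

*The cross term.* Again fix $Y$. Put $M(X)=((\chi_{ij}-\bar\chi)\hat A_{ij})$, so that

$$\sqrt l\,G_3(X)=\langle M(X),XV^T\rangle.$$

Since $\chi$ is even, $G_3(-X)=-G_3(X)$. Also $\mathbb E\|XV^T\|_F^2\le4npl$. Thus the sign matrices $Z$ with

$$G_3(Z)\le0,\qquad\|ZV^T\|_F\le4\sqrt{npl}$$

have measure at least $1/4$. By F2, except with probability $e^{-t}$, one of them satisfies

$$\|X-Z\|_F\le2(2nmt)^{1/4}\le C\xi^{24}\sqrt{nm}.$$

For this $Z$, the Lipschitz bound on $\chi$ gives $\|M(X)-M(Z)\|_F\le C\xi^{13}n$.

The matrix $M(X)$ is $\xi^{-10}s$-subgaussian. The linear map $M\mapsto MV$ has squared Frobenius norm at most $4npl$ and squared operator norm at most $Cn$. By F4, except with probability $e^{-t}$,

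$$\|M(X)V\|_F\le C\xi^{-10}s\sqrt{nt}\le C\xi^{38}n^{3/2}.$$

Using $\sqrt l=\xi^{50}\sqrt m$, we obtain

$$G_3(X)\le G_3(X)-G_3(Z)=\frac{\langle M(X)V,X-Z\rangle+\langle M(X)-M(Z),ZV^T\rangle}{\sqrt l}\le C\xi^{12}n^2.$$

The lower tail is the same because $G_3$ is odd.

For each $\delta$, the union bound leaves failure probability at most $Ce^{-t/2}\le Ce^{-cn}$. There are $O(\log n)$ values of $\delta$. ∎

The next lemma is a stable form of Odlyzko's theorem at small load.

**Lemma 6:** *There is a constant $\gamma_0>0$ such that w.h.p., for all $I$ with $|I|\ge(1-\gamma_0)n$, every $u\in\{\pm1\}^I$ lies within distance $C\operatorname{dist}(u,\operatorname{col}X_I)$ of a column of $X_I$ or its negative.*

**Proof:** Here $o(1)$ tends to zero with $\gamma_0$ and $\alpha$. By F1 and R2, all singular values of $X_I$ are $(1+o(1))\sqrt n$.

By symmetrization and contraction [13], the supremum of $\|Xa\|_1/n-\mathbb E|\langle x,a\rangle|$ over unit vectors $a$ has mean at most $2\sqrt{m/n}$. It is a convex $n^{-1/2}$-Lipschitz function of $X$, so by F3 it is w.h.p. at most $3\sqrt\alpha$.

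The claim is trivial if $\operatorname{dist}(u,\operatorname{col}X_I)^2\ge\gamma_0n$. Otherwise, let $X_Ia$ be the projection of $u$. Then $\|a\|=1+o(1)$ and $\|X_Ia\|_1\ge(1-o(1))n$. Hence $\mathbb E|\langle x,a\rangle|\ge1-o(1)$.

This expectation is the inner product of $a$ with the vector of level-one Fourier coefficients of $\operatorname{sgn}\langle x,a\rangle$, which has norm at most one. By F5, $a$ is within $o(1)$ of a signed coordinate vector.

Let $v$ be $u$ minus the corresponding signed column. It has $o(1)n$ nonzero entries. By R2, its projection onto $\operatorname{col}X_I$ has norm $o(1)\|v\|$. Thus

$$\operatorname{dist}(u,\operatorname{col}X_I)=\operatorname{dist}(v,\operatorname{col}X_I)\ge\|v\|/2.\qquad∎$$

By R1 and R2, we may also assume that deleting at most $\gamma_0n$ rows from any regular matrix leaves its least singular value at least $\sqrt n/2$.

**Lemma 7:** *W.h.p., the following holds. Let an accepted $L'$ be $\delta$-close on $(I,J)$, where $I$ and $J$ each omit at most $\gamma_0n$ rows. After a gauge change and the removal of at most $C\delta^{1/200}n$ further rows, $L'$ is $\delta/2$-close.*

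**Proof:** The cost in (4) is at most $C\delta mn\log(1/\delta)$. If $\chi_{ij}>0$ and $|\Delta_{ij}|\le\xi\sqrt m$, then $w_{ij}w'_{ij}\ge0$, and so

$$\Delta_{ij}^2\le49\xi^2m\,\kappa(w_{ij},w'_{ij}).$$

By (7), at most $C\xi^{98}n^2$ entries have $|\Delta_{ij}|>\xi\sqrt m$. By (7) again, their squares sum to at most $C\xi^{49}\delta mn^2$. Since $m\le n$, (4) yields

$$\sum_{I\times J}\chi_{ij}\Delta_{ij}^2\le C\xi^2\log(1/\delta)\,\delta mn^2.$$

Combining this with (8) and $\bar\chi\ge c\xi$ gives

$$\|X_I'Y_J'^T-X_IY_J^T\|_F^2\le C\sqrt\xi\,\delta mn^2.\tag{10}$$

Project onto the orthogonal complement of $\operatorname{col}X_I$ and use the least singular value of $Y_J'$. The squared distances of the columns of $X_I'$ from $\operatorname{col}X_I$ then sum to at most $C\sqrt\xi\,\delta mn$.

Lemma 6 assigns a signed column of $X_I$ to each column of $X_I'$. Distinct columns of $X'_I$ are at distance at least $\sqrt{n/2}$, even after sign changes. So the columns within $\sqrt n/4$ of their targets are assigned to distinct columns of $X_I$. Each remaining column has squared distance at least $cn$ from $\operatorname{col}X_I$, and can be reassigned to an unused column at squared distance at most $4n$.

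After applying one signed permutation to both $X'$ and $Y'$, we therefore have

$$\|X_I'-X_I\|_F^2\le C\sqrt\xi\,\delta mn.$$

The same bound for $\|Y_J'-Y_J\|_F^2$ follows from (10) and the identity

$$X_I(Y_J'-Y_J)^T=(X_I'Y_J'^T-X_IY_J^T)-(X_I'-X_I)Y_J'^T.$$

Hence at most $C\sqrt\xi\,n$ of these rows have more than $\delta m/2$ errors. ∎

**Lemma 8:** *There is a constant $\gamma_1\in(0,\gamma_0]$ such that w.h.p. the following holds. If an accepted $L'$ agrees with $L$ up to row signs outside at most $\gamma_1n$ rows of each layer, then it agrees with $L$ up to row signs everywhere.*

**Proof:** For $1\le k\le m/2$, put

$$R_k=\begin{cases}\sqrt m,&m\le\sqrt n,\\(km)^{1/4},&m>\sqrt n,\end{cases}\qquad\zeta_k=\frac{R_k}{\sqrt m},\qquad H_k=\frac{n\zeta_kk}{R_k^2}.$$

Thus $H_k$ equals $nk/m$ or $n(k/m)^{3/4}$. In both cases, for large $n$,

$$n\zeta_k\ge H_k\ge\frac c\alpha\Big(k\log\frac{em}k+\log^2n\Big).\tag{11}$$

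We first show that two properties hold w.h.p., together with their analogues for the other layer.

*(a) For every $i$ and every $x'$ with $d(x_i,x')=k$, at least $cn\zeta_k$ indices $j$ satisfy*

$$|w_{ij}|\le5R_k,\qquad\kappa(w_{ij},\langle x',y_j\rangle)\ge\frac k{36R_k^2}.$$

Write the two inner products as $S_1\pm S_2$, where $S_1,S_2$ are independent sums of $m-k$ and $k$ signs. Then $\sqrt\kappa$ is the ratio of the smaller of $|S_1|,|S_2|$ to the larger. Both inequalities hold if

$$R_k\le|S_1|\le2R_k,\qquad\sqrt k/2\le|S_2|\le3\sqrt k.$$

The first event has probability at least $c\zeta_k$ by Berry–Esseen. The second has probability at least $3/16-1/9$ by the Paley–Zygmund and Chebyshev inequalities. Chernoff's bound and (11) allow a union bound over $i$ and $x'$.

*(b) For each $k$, the sets $N_i=\{j:|w_{ij}|\le6R_k\}$ satisfy $|N_i\cap N_{i'}|\le C\zeta_k^2n$ for all $i\ne i'$.*

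This is trivial if $m\le\sqrt n$. Otherwise, w.h.p. $\bar d(x_i,x_{i'})\ge1/4$ for all $i\ne i'$. The same decomposition then shows that each $j$ lies in both sets with probability at most $C\zeta_k^2$. Chernoff's bound applies because $\zeta_k^2n\ge\sqrt n$.

Now choose the row signs of $L'$ to minimize the distances to the true rows. Let $S$ and $T$ be the sets of wrong rows in the two layers. Suppose that $|S|\ge|T|$ and $S\ne\emptyset$; the other case is symmetric.

For some power of two $k$, the set $I$ of rows whose number of errors lies in $[k,2k)$ has size at least $|S|/(C\log n)$. By (b) and Cauchy–Schwarz,

$$\sum_{i\in I}|N_i\cap T|\le\sqrt{|T|\big(|I|p+C|I|^2\zeta_k^2n\big)}\le C|I|\big(\sqrt{n\log n}+\sqrt{\gamma_1}\,n\zeta_k\big).$$

Since $n\zeta_k\ge n^{3/4}$, for small $\gamma_1$ this is less than half the number of pairs $(i,j)$ supplied by (a). Let $J$ be the complement of $T$. Then

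$$\sum_{I\times J}\kappa(w_{ij},w'_{ij})\ge c|I|H_k.$$

On the other hand, $Y_J'=Y_J$, so

$$\Lambda\le C|I|\big(k\log(em/k)+\log^2n\big).$$

For small $\alpha$, these bounds contradict (4) and (11). ∎

We can now assemble the lemmas.

**Theorem 1:** *For fixed $r\ge1$ and $\theta>0$, there are $\alpha>0$ and $m_0$ with the following property. Suppose that the library is uniform, $p=rn$, $m_0\le m\le\alpha n$, and the noise satisfies (2). Then, from the magnitudes $|\tilde w_{ij}|$ alone, the decoder w.h.p. outputs a gauge change of the true library. The convergence is uniform in $m$ and in the noise law.*

**Proof:** Choose a power of two $\delta_0$ so small that the losses $C\delta^{1/200}$ in Lemma 7, summed over powers of two $\delta\le\delta_0$, are at most $\gamma_1/2$.

By Lemma 2, an accepted library exists. Apply Lemma 4 with $\epsilon=\gamma_1\delta_0/2$. After a gauge change, every accepted library is $\delta_0$-close outside at most $\gamma_1n/2$ rows. Apply Lemma 7 repeatedly until $\delta m<1$. All but at most $\gamma_1n$ rows are then exact, and Lemma 8 completes the proof. ∎

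## 4 Analysis on BAM with Gaussian Weight Noise

### 4.1 Capacity

Theorem 1 leaves one unknown sign per neuron. These signs are what set the noise threshold.

**Theorem 2:** *Let the library be uniform, with $p=rn$ for fixed $r\ge1$ and $m\le n^2$. Let $b\sim N(0,\sigma^2)$, where $\sigma>0$ may depend on $n$. There are $\alpha,C>0$, depending only on $r$, such that the following hold for each fixed $\varepsilon\in(0,1)$.*

1. *If $m\to\infty$, $m\le\alpha n$ and $\sigma^2\le(1-\varepsilon)n/(2\log n)$, some decoder reconstructs the library w.h.p.*
2. *If $\sigma^2\ge(1+\varepsilon)n/(2\log n)$, a pair output by any decoder equals some $\pm(X_h,Y_h)$ with probability tending to zero.*
3. *For large $n$, reconstructing the library with probability at least $1/2$ requires $m\le Cn\log(2+1/\sigma)$.*

**Proof:** *Part 1.* Run the decoder of Theorem 1 with $\theta=1/8$. Then choose the row signs by maximum likelihood, now using the signed weights. When the first step succeeds, the competing weight matrices are exactly the matrices $D_1WD_2$. So it suffices to show, without conditioning on that success, that $W$ w.h.p. has the largest likelihood among them.

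The affinity of $N(w,\sigma^2w^2)$ and $N(-w,\sigma^2w^2)$ is $e^{-1/(2\sigma^2)}$ for $w\ne0$. An alternative that negates $N$ nonzero weights therefore has likelihood at least that of $W$ with probability at most $e^{-N/(2\sigma^2)}$.

Since $m\to\infty$, Hoeffding's inequality shows that w.h.p. every row and column of $W$ has at most an $\varepsilon/4$ fraction of zeros. Consider negating $s$ rows and $t$ columns, and put $u=s/n+t/p$. Negating both $D_1$ and $D_2$ if necessary, we may assume $u\le1$. Then

$$N\ge(1-\varepsilon/4)npu-2st\ge npu\,(1-\varepsilon/4-u/2),\qquad npu\ge(s+t)n.$$

If $0<u\le\varepsilon/2$, then $N/(2\sigma^2)\ge(1+\varepsilon/2)(s+t)\log n$. These alternatives contribute at most

$$\sum_{q\ge1}\big((1+r)n^{-\varepsilon/2}\big)^q\to0.$$

If $u>\varepsilon/2$, then $N\ge\varepsilon n^2/8$. These alternatives contribute at most $2^{n+p}e^{-(\varepsilon/8)n\log n}\to0$. Only the simultaneous negation of $X$ and $Y$ remains, and it is a signed permutation of the library.

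*Part 2.* Reveal $X$, and reveal each $y_j$ up to sign. The $p$ remaining signs are independent and uniform. Each is observed through its own set of at most $n$ nonzero weights. Its optimal estimate is wrong with probability at least $Q(\sqrt n/\sigma)$, where $Q$ is the standard normal tail.

Finding a given column $Y_h$ requires all $p$ signs. The posterior is a product measure, so estimating the signs separately is optimal. Allowing for the choice of $h$ and of the overall sign, the success probability is at most

$$2m\big(1-Q(\sqrt n/\sigma)\big)^p\le2m\exp\big(-n^{\varepsilon/(1+\varepsilon)-o(1)}\big)\to0.\tag{12}$$

*Part 3.* Compare the law of one observed weight with the equal mixture of a point mass at zero and $N(0,(1+\sigma^2)m)$. The relative entropy is $\log2$ if $w=0$. Otherwise it is at most

$$\log2+\frac12\Big[\log(1+\sigma^{-2})+\log\frac m{w^2}+\frac{w^2}m-1\Big].$$

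We have $\mathbb Ew^2=m$, and each value of $w$ has probability at most $1/\sqrt m$. The mean relative entropy is therefore at most $C\log(2+1/\sigma)$. As the noise variables are independent, the mutual information between the library and $\tilde W$ is at most $Cnp\log(2+1/\sigma)$.

Each class of equivalent libraries has probability at most $(2m)^m2^{-(n+p)m}\le2^{-nm}$. Fano's inequality gives the claim. ∎

In particular, the largest reconstructible load is $\Theta(n)$ whenever $\sigma$ is bounded away from zero and $\sigma^2\le(1-\varepsilon)n/(2\log n)$.

The error $b_{ij}w_{ij}$ has variance $\sigma^2m$. Additive noise with this variance behaves differently.

**Proposition 1:** *In the setting of Theorem 2, replace the multiplicative errors by independent additive $N(0,\sigma^2m)$ errors. If $m\sigma^2\ge(1+\varepsilon)n/(2\log n)$, a pair output by any decoder equals some $\pm(X_h,Y_h)$ with probability tending to zero.*

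**Proof:** For a given $h$, reveal $X$ and all columns of $Y$ except $Y_h$. The bits of $Y_h$ are then observed independently, each with optimal error probability $Q(\sqrt{n/(\sigma^2m)})$. A union bound over $h$ and the sign gives (12) with $\sigma^2m$ in place of $\sigma^2$. ∎

For fixed $\sigma$, the order $n/\log n$ in (1) thus bounds every decoder under additive noise. Under multiplicative noise it can be exceeded by a factor of order $\log n$.

### 4.2 Error Correction

Suppose that the decoder also receives an initial input, obtained from $X_h$ or $Y_h$ by flipping each bit independently with a fixed probability $\rho\in(0,1/2)$.

**Corollary 1:** *Under the assumptions of Theorem 2(1), the pair $(X_h,Y_h)$ can w.h.p. be recalled exactly, with $\alpha$ independent of $\rho$. Under those of Theorem 2(2) or Proposition 1, every decoder w.h.p. fails to recall it exactly.*

**Proof:** Reconstruct the library, and return the signed pair that is most correlated with the input. By Hoeffding's inequality, w.h.p. the normalized correlation is $1-2\rho+o(1)$ for the correct pattern and $O(\sqrt{\log n/n})$ in absolute value for all other patterns.

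For the converse, an input derived from $X_h$ adds nothing, since both converse proofs reveal $X$. An input derived from $Y_h$ can be generated by hiding each bit with probability $2\rho$ and replacing the hidden bits by uniform signs. Even if the hidden positions are disclosed, each bit has optimal error probability at least $2\rho$ times the previous lower bound. This constant factor does not affect (12). ∎

## 5 Conclusion

We kept Kosko's rule and the multiplicative noise model of [4], and removed the restriction to threshold recall. For random libraries, proportional layers and Gaussian noise, order $n$ pairs remain exactly recoverable up to the sharp threshold $\sigma^2\sim n/(2\log n)$. This order is optimal when $\sigma$ is bounded away from zero. The noisy magnitudes determine the library up to one sign per neuron, however large the variance is, and only the recovery of those signs fails at the threshold.

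We have not determined the best constant $\alpha$, or whether the factor $\log(1/\sigma)$ in the upper bound is attained as $\sigma\to0$. It is also open whether a polynomial-time decoder can reach linear load.

## References

1. Kosko, B.: Bidirectional associative memories. IEEE Trans. Syst. Man Cybern. 18, 49–60 (1988)
2. McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S.: The capacity of the Hopfield associative memory. IEEE Trans. Inform. Theory 33, 461–482 (1987)
3. Leung, C.S.: Optimum learning for bidirectional associative memory in the sense of capacity. IEEE Trans. Syst. Man Cybern. 24, 791–796 (1994)
4. Leung, C.S., Sum, P.F., Wong, T.T.: Analysis on bidirectional associative memories with multiplicative weight noise. In: ICONIP 2007, Part I. LNCS, vol. 4984, pp. 289–298 (2008)
5. Odlyzko, A.M.: On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47, 124–133 (1988)
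6. Kueng, R., Tropp, J.A.: Binary component decomposition Part II: The asymmetric case. arXiv:1907.13602 (2019)
7. Camilli, F., Mézard, M.: Matrix factorization with neural networks. Phys. Rev. E 107, 064308 (2023)
8. Barbier, J., Camilli, F., Ko, J., Okajima, K.: On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974 (2024)
9. Gillis, N., Saha, S., Sicilia, S., Vandaele, A.: On the complexity of low-rank matrix signing and entrywise power matrix factorization. arXiv:2607.04875 (2026)
10. Bandeira, A.S.: Random Laplacian matrices and convex relaxations. Found. Comput. Math. 18, 345–379 (2018)
11. Barron, A.R., Cover, T.M.: Minimum complexity density estimation. IEEE Trans. Inform. Theory 37, 1034–1054 (1991)
12. Balcan, M.-F., Broder, A., Zhang, T.: Margin based active learning. In: Proc. COLT, pp. 35–50 (2007)
13. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
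14. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
15. Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab. 17, no. 52 (2012)
16. Friedgut, E., Kalai, G., Naor, A.: Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math. 29, 427–437 (2002)
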